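# Online Conformal Prediction: The Exact Value of Sharing Information Across Coverage Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal method that reports nested sets at $K$ coverage levels can let a miss at one level move the thresholds at the others. Ochoa Rivera and Tewari proposed an exponentiated gradient (EG) update of this kind and observed that it tracks drifting quantiles better than separate trackers. We determine how much such sharing is worth and which coupling is best. Against thresholds that drift as a martingale with covariance $Q$, the minimax dynamic regret in pinball loss is exactly $T\operatorname{tr}[(\Gamma^{1/2}Q\Gamma^{1/2})^{1/2}]$ at every horizon $T$, where $\Gamma$ is the Brownian bridge covariance of the levels. A tracker with a matrix step size achieves this value, in a limit when $Q$ is singular. Its sets are nested and have long-run coverage on every bounded sequence. Trackers with one step size per level can lose a factor of order $\sqrt K/\log K$.

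We also find the exact slow-drift constants in the random-walk model on which EG was tested. With many equally spaced levels, every method that runs each level on its own misses loses a factor of at least $\pi\sqrt3/4\approx1.36$, whatever the noise density. EG approaches the minimax constant when it is run on a range much wider than that of the scores.

## 1 Introduction

Online conformal prediction adjusts a score threshold after every observation, so that the fraction of misses approaches a target even when the data distribution changes [Gibbs and Candès, 2021]. Users with different tolerances for risk need several thresholds at once, and these should be ordered so that the prediction sets are nested.

Ochoa Rivera and Tewari [2026] argue that treating the levels jointly should also improve accuracy. They study projected gradient descent (PG), in which levels interact only when they would cross, and an EG update of the gaps between thresholds, in which every miss moves every threshold. On scores whose center follows a random walk, EG tracks the true quantiles better, while PG behaves like independent trackers. They attribute the difference to the sharing of information.

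Their regret bounds cannot detect this effect. The bounds depend on the path length of the quantiles. For a walk with steps of size $\sigma$ they give regret of order $\sqrt\sigma$ per round for both methods, whereas the true order is $\sigma$. The difference between the methods lies in the constant in front of $\sigma$.

We therefore ask: *how much can be gained by coupling the levels, which coupling gains the most, and is it the one that EG uses?*

**Contributions.**

- We compute the minimax dynamic regret against martingale drift exactly, for every horizon, set of levels and drift covariance (Theorem 4.2). The optimal method uses only the miss indicators, and it keeps nestedness and adversarial coverage.
- We characterize the drifts for which coupling is useless, and show that its benefit can grow polynomially in $K$ (Corollary 4.3).
- In the random-walk model we compute the regret constants of EG, PG and the multi-level quantile tracker (Theorem 4.4).
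- In that model we prove two sharp lower bounds, one for all methods and one for all methods that do not share information (Theorem 4.5). Their ratio tends to $\pi\sqrt3/4$, and EG on a padded range meets the smaller one.

## 2 Related Work

The quantile tracker [Angelopoulos et al., 2023] is gradient descent on the pinball loss at one level. Ding et al. [2025] combine it with a lazy isotonic projection. The resulting multi-level quantile tracker (MultiQT) is nested and has adversarial coverage. Liu et al. [2026b] show that this projection can be wrapped around general online learners, and improve the dependence of the coverage error on $K$. Our tracker is this wrapper around preconditioned gradient descent. Lemma A.1 and Proposition 1 adapt the inward-flow argument and the fast coverage rate of Ding et al. Our contribution is the choice of preconditioner and the proof that no method does better.

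Regret under drift is usually bounded through path length [Zinkevich, 2003; Gibbs and Candès, 2024; Ochoa Rivera and Tewari, 2026]. Liang et al. [2026] obtain minimax rates, up to logarithms, for training-conditional coverage at a single level. To our knowledge, no earlier result gives an exact minimax value for several drifting quantiles, or proves that sharing across levels is necessary for optimal tracking.

Several ingredients are classical.

- For smooth problems with small steps, the trade-off between gradient noise and lag, and the resulting optimal gain matrix, are known from adaptive filtering [Benveniste et al., 1990; Ljung and Gunnarsson, 1990]. Farias and Brossier [2013] study tracking from quantized observations. Lemma A.2 is a result of this type, which we prove directly because of the constraints and the reflecting boundary. Theorem 4.2 needs neither smoothness nor small steps.
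- For $K=T=1$, the optimal rule in Theorem 4.2 is the minimax inventory rule of Scarf [1958].
- The trace in that theorem is the largest covariance between two random vectors with given covariance matrices [Olkin and Pukelsheim, 1982], also known as the matrix fidelity.
- In batch regression, pooling many quantile losses gives the efficiency of Wilcoxon rank methods [Zou and Yuan, 2008]. Our optimal coupling for a common drift is an online counterpart.

## 3 Setting

Fix miscoverage levels $0=\alpha_0<\alpha_1<\dots<\alpha_K<\alpha_{K+1}=1$, and let $d=\min_j(\alpha_{j+1}-\alpha_j)$. At time $t$ a method chooses thresholds $q_t\in\mathbb R^K$. Its $i$-th prediction set contains the labels whose score is at most $q_{t,i}$. The score $s_t$ of the true label is then revealed. The sets are nested when $q_t$ lies in the cone $\mathcal K=\{q_1\ge\dots\ge q_K\}$. We write $\Pi$ for the Euclidean projection onto $\mathcal K$.

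Put $\operatorname{err}_{t,i}=\mathbb 1\{s_t>q_{t,i}\}$ and $g_{t,i}=\alpha_i-\operatorname{err}_{t,i}$. The vector $g_t$ is a subgradient at $q_t$ of the joint pinball loss
$$f_t(q)=\sum_{i=1}^K\max\{\alpha_i(q_i-s_t),\,(\alpha_i-1)(q_i-s_t)\}.$$
The calibration error at level $i$ is $\mathrm{CE}_i=|T^{-1}\sum_{t\le T}g_{t,i}|$. The dynamic regret against benchmark thresholds $u_1,\dots,u_T$ is
$$R_T=\mathbb E\sum_{t=1}^T\big(f_t(q_t)-f_t(u_t)\big).$$

**Patterns.** If the sets are nested, $g_t$ is one of the $K+1$ affinely independent vectors
$$g^{(j)}_i=\alpha_i-\mathbb 1\{i>j\},\qquad j=0,\dots,K,$$
where $j$ counts the sets that cover. Let $\mathbb P(J=j)=\alpha_{j+1}-\alpha_j$ and $\gamma=g^{(J)}$. Then $\gamma$ has mean zero and positive definite covariance
$$\Gamma_{ij}=\min(\alpha_i,\alpha_j)-\alpha_i\alpha_j .$$
Two numbers will recur:
$$S=\sqrt{\mathbf 1^\top\Gamma\mathbf 1}=\sqrt{\operatorname{Var}J},\qquad S_{\rm sep}=\sum_{i=1}^K\sqrt{\alpha_i(1-\alpha_i)}.$$
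For equally spaced levels $\alpha_i=i/(K+1)$, we have $S^2=K(K+2)/12$ and $S_{\rm sep}\sim\pi K/8$. Hence $S_{\rm sep}/S\to\pi\sqrt3/4$.

**Martingale drift.** An *environment* is a process $(u_t,s_t)\in\mathcal K\times\mathbb R$ adapted to a filtration $(\mathcal F_t)$, with $u_0$ deterministic and $q_t$ measurable with respect to $\mathcal F_{t-1}$. It has *drift at most $Q$* if the increments $\Delta_t=u_t-u_{t-1}$ satisfy
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\Delta_t\Delta_t^\top]\preceq Q .$$
Nothing is assumed about the scores, which may depend on $q_t$ and $u_t$. We call the environment *faithful* if each $u_{t,i}$ is a $(1-\alpha_i)$-quantile of $s_t$ given $\mathcal F_{t-1}$ and $u_t$.

## 4 Methods

### 4.1 The Coupled Tracker

For a positive definite matrix $P$, the *coupled tracker* keeps a vector $\theta_t$ and sets
$$q_t=\Pi(\theta_t),\qquad \theta_{t+1}=\theta_t-Pg_t. \tag{1}$$
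The entry $P_{ij}$ specifies how strongly a miss at level $j$ moves threshold $i$. The choice $P=\eta\,\mathrm{Id}$ is MultiQT. The sets are always nested, and every coupling has long-run coverage.

**Proposition 1.** *Let the eigenvalues of $P$ lie in $[\lambda_-,\lambda_+]$ with $\lambda_->0$, and put $\rho=\max\{\|\theta_1\|_2,\ K(4B+2\lambda_+)/d\}$. For every sequence of scores in $[0,B]$,*
$$\Big(\sum_i\mathrm{CE}_i^2\Big)^{1/2}\le\frac{2\rho}{\lambda_-T}.$$

The usual regret analysis bounds $g_t^\top Pg_t$ by its largest value. Nestedness lets us avoid this loss, because any function on $K+1$ affinely independent points is affine. Define $m\in\mathbb R^K$ by
$$m_i=-\tfrac12\big(P(g^{(i)}+g^{(i-1)})\big)_i .$$
Since $g^{(i)}-g^{(i-1)}$ is the $i$-th unit vector, $g^\top Pg+2\langle m,g\rangle$ takes the same value at all patterns. Averaging over $\gamma$ identifies that value:
$$g^\top Pg+2\langle m,g\rangle=\operatorname{tr}(P\Gamma)\qquad\text{for every pattern } g. \tag{2}$$

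**Theorem 4.1.** *In every environment with drift at most $Q$, the coupled tracker satisfies*
$$R_T\le\frac T2\big(\operatorname{tr}(P\Gamma)+\operatorname{tr}(P^{-1}Q)\big)+\frac12(\theta_1-m-u_0)^\top P^{-1}(\theta_1-m-u_0).$$
*Conversely, fix $P$, $Q$ and $v\in\mathbb R^K$. For every $T$ there is a faithful environment with drift at most $Q$ in which the tracker started at $\theta_1=u_0+v$ has $q_t=\theta_t$ throughout and*
$$R_T\ge\frac T2\big(\operatorname{tr}(P\Gamma)+\operatorname{tr}(P^{-1}Q)\big)-C\sqrt T,$$
*where $C$ does not depend on $T$.*

The projection is never active in the converse. So the converse also applies to independent trackers, and to PG on a sufficiently large range.

### 4.2 The Optimal Coupling

Define
$$P_*=\Gamma^{-1/2}(\Gamma^{1/2}Q\Gamma^{1/2})^{1/2}\Gamma^{-1/2},\qquad V(Q)=\operatorname{tr}(P_*\Gamma)=\operatorname{tr}\big[(\Gamma^{1/2}Q\Gamma^{1/2})^{1/2}\big].$$
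The matrix $P_*$ is the unique positive semidefinite solution of $P\Gamma P=Q$. It gives the steps of a calibrated tracker the same covariance as the drift.

**Theorem 4.2.** *For every $T\ge1$ and every $Q\succeq0$,*
$$\sup_{u_0}\ \inf_{\text{methods}}\ \sup_{\text{drift at most }Q}R_T\;=\;T\,V(Q).$$
*The coupled tracker with $P=P_*+\varepsilon\,\mathrm{Id}$ and $\theta_1=u_0+m$ has $R_T\le TV(Q)+\varepsilon T\operatorname{tr}(\Gamma)/2$, and one may take $\varepsilon=0$ if $Q\succ0$.*

*The lower bound holds even for randomized, non-nested methods that observe all past scores and all past benchmarks. For a common drift $Q=\sigma^2\mathbf 1\mathbf 1^\top$ it holds in a faithful environment, and $V(Q)=\sigma S$.*

In the worst case, then, the miss indicators are as useful as being told the previous benchmark after every round. Knowing $u_0$ matters little. From an arbitrary start, Theorem 4.1 gives $TV(Q)+O(1)$ if $Q\succ0$. For singular $Q$ it gives $TV(Q)+O(\sqrt T)$ with $\varepsilon=T^{-1/2}$.

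A diagonal $P$ gives each level its own step size and no coupling. By Theorem 4.1, the best worst-case regret per round of such trackers is, for large $T$,
$$V_{\rm sep}(Q)=\sum_i\sqrt{Q_{ii}\Gamma_{ii}} .$$

**Corollary 4.3.** *We have $V(Q)\le V_{\rm sep}(Q)$, with equality if and only if $Q=\operatorname{diag}(\eta)\,\Gamma\operatorname{diag}(\eta)$ for some $\eta\in[0,\infty)^K$. For equally spaced levels, as $K\to\infty$,*
$$\frac{V_{\rm sep}}{V}\to\frac{\pi\sqrt3}{4}\quad\text{if }Q=\sigma^2\mathbf 1\mathbf 1^\top,\qquad\qquad \frac{V_{\rm sep}}{V}\sim\frac{\pi^2}{8}\frac{\sqrt K}{\ln K}\quad\text{if }Q=\sigma^2\,\mathrm{Id}.$$

For a common drift, $P_*=(\sigma/S)\mathbf 1\mathbf 1^\top$. All thresholds then move together, by an amount proportional to the centered rank of the score among them. This is a Wilcoxon update.

### 4.3 Exponentiated and Projected Gradient Under Random-Walk Drift

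We now take the synthetic model of Ochoa Rivera and Tewari, with a general noise density. The center $z_{t+1}$ is $z_t+\sigma\varepsilon_t$ reflected into $[a,b]$, where the $\varepsilon_t$ are independent standard Gaussians. The score is
$$s_t=z_t+\xi_t,$$
where the $\xi_t$ are i.i.d., independent of the walk, with density $p$ and distribution function $F$.

Let $F(\nu_i)=1-\alpha_i$. We call $p$ *admissible* if it is continuous and positive near each $\nu_i$, and is supported in $[-a,B-b]$, so that scores lie in $[0,B]$. The benchmark is the vector of true quantiles, $u_t=q^*(z_t)$, where $q^*(z)=\nu+z\mathbf 1$.

A family of methods indexed by $\sigma$ has *regret constant* $r$ if both $\liminf_T R_T/T$ and $\limsup_T R_T/T$ equal $(r+o(1))\sigma$ as $\sigma\to0$.

PG is gradient descent projected onto $\mathcal K\cap[0,B]^K$. EG is mirror descent on $f_t$ with regularizer $\sum_{j=0}^K w_j\log w_j$, restricted to $w_j\ge\mu>0$. Here $w_j=(q_j-q_{j+1})/B$, with $q_0=B$ and $q_{K+1}=0$. We assume throughout that $\mu$ is smaller than all normalized gaps of $q^*(z)$, $z\in[a,b]$.

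**Theorem 4.4.** *Let $p$ be admissible and let $Z$ be uniform on $[a,b]$.*

*(a) The coupled tracker with $P=\sigma P_0$ has regret constant*
$$\tfrac14\big(\operatorname{tr}(P_0\Gamma)+\mathbf 1^\top P_0^{-1}\mathbf 1\big).$$
*The same formula holds for independent trackers, with $P_0$ diagonal, and for PG, with $P_0=\kappa\,\mathrm{Id}$. The best diagonal choice gives $S_{\rm sep}/2$. The choice $P_0=\mathbf 1\mathbf 1^\top/S+\varepsilon\,\mathrm{Id}$ gives at most $S/2+\varepsilon\operatorname{tr}(\Gamma)/4$.*

*(b) EG with step size $\kappa\sigma$ has regret constant $\frac14(\kappa N+A/\kappa)$, where, with $q^*=q^*(Z)$,*
$$A=\frac1B\,\mathbb E\Big[\frac1{B-q_1^*}+\frac1{q_K^*}\Big],\qquad N=\sum_{i,j}\Gamma_{ij}\,\mathbb E\big[q^*_{\max(i,j)}\,(B-q^*_{\min(i,j)})\big].$$
*The best step size gives $\frac12\sqrt{AN}$.*

*(c) If EG is run on the padded range $[-M,B+M]$, then a step size that does not depend on $p$ gives a regret constant of at most*
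$$\frac S2\sqrt{1+\frac{B}{2M}} .$$

The formula in (b) explains what EG does. Near the target it acts as a coupled tracker with $P_{ij}$ proportional to $q_{\max(i,j)}(B-q_{\min(i,j)})$. When the thresholds occupy a small central part of the range, this matrix is nearly a multiple of $\mathbf 1\mathbf 1^\top$, which is the optimal coupling. Padding the range forces this situation, even though it makes the path-length bound for EG worse.

### 4.4 What Cannot Be Done Without Sharing

Call a method *levelwise* if $q_{t,i}$ is a function of $\operatorname{err}_{1,i},\dots,\operatorname{err}_{t-1,i}$ and a random seed independent of the data. The functions may depend on $p$ and $\sigma$, and the sets need not be nested. Examples are separate copies of the quantile tracker with any step-size schedule, and separate copies of the betting method of Liu et al. [2026a].

**Theorem 4.5.** *Let $p$ be admissible. For a family of methods, put*
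$$\underline r=\liminf_{\sigma\to0}\ \liminf_{T\to\infty}\frac{R_T}{\sigma T}.$$

*(a) Every levelwise family has $\underline r\ge S_{\rm sep}/2$.*

*(b) Suppose $p$ is absolutely continuous on $\mathbb R$ with finite Fisher information $I(p)$. Then every family, even one that knows $p$ and $\sigma$ and sees all past scores, has*
$$\underline r\ge\frac{\sum_ip(\nu_i)}{2\sqrt{I(p)}} .$$
*There are admissible densities for which this bound is arbitrarily close to $S/2$.*

Combining Theorems 4.4 and 4.5 answers our question in this model. Without sharing, the best regret constant is exactly $S_{\rm sep}/2$ for every admissible density. With sharing, the minimax constant over densities is exactly $S/2$. The coupled tracker approaches it as $\varepsilon\to0$, and EG approaches it as $M\to\infty$. PG and MultiQT with constant steps never go below $S_{\rm sep}/2$.

## 5 The Synthetic Experiment Revisited

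The experiment of Ochoa Rivera and Tewari has $\alpha_i=i/10$, $[a,b]=[0.5,9.5]$, and uniform noise on $[-\frac12,\frac12]$. We take $B=10$. Then $\nu_i=\frac12-\alpha_i$, $S^2=8.25$, $A=(\ln 91)/45$, and
$$N=18.25\,S^2-5\sum_{i,j}\Gamma_{ij}|\alpha_i-\alpha_j|-\nu^\top\Gamma\nu=150.5625-7.92-0.132 .$$

| Method, optimally tuned | Regret constant |
|---|---|
| PG, MultiQT, or independent trackers with a common step | 1.927 |
| Best levelwise method | 1.898 |
| EG on $[0,10]$ | 1.890 |
| Padded EG ($M\to\infty$) or coupled tracker ($\varepsilon\to0$) | 1.436 |

These values are evaluations of our formulas, not simulations. They concern long-run pinball regret, while the original experiment reports $\ell_1$ error over a finite run. They agree with its ranking of the methods, and they show that EG on $[0,10]$ collects little of the available gain in the long run. The walk eventually visits the ends of the range, where the coupling matrix of EG has the wrong size and shape. Padding reduces the regret constant by about 24%.

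## 6 Discussion

Sharing across levels helps a tracker exactly when the drift is correlated differently from the miss indicators. Nestedness is what makes this quantifiable. It confines the gradient to $K+1$ patterns, so the cost of gradient noise is $\operatorname{tr}(P\Gamma)$ whatever the scores are.

The results have limits. The optimal coupling requires $Q$, although a wrong choice does not destroy long-run coverage (Proposition 1). For general $Q$, the benchmark in the lower bound of Theorem 4.2 depends on the current score and is not faithful. We have determined the minimax value over faithful environments only for a common drift. The separations in Corollary 4.3 do occur in faithful environments. Theorems 4.4 and 4.5 are first-order statements in $\sigma$ for fixed $K$, and $S/2$ is a minimax constant, which a method tailored to one density may beat. We claim adversarial coverage for the coupled tracker only, not for EG.

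## A Proofs

Write $\|x\|$ for the Euclidean norm and $|x|_P^2=x^\top P^{-1}x$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $t$ or $T$, nor on $\sigma$ in the random-walk model.

**Lemma A.1.** *Let $q=\Pi(\theta)$, and let $g=\alpha-\operatorname{err}$ be computed at $q$ for any score $s$. Then $\langle g,\theta-q\rangle\ge\frac d2\|\theta-q\|_1$.*

*Proof.* Put $x=\theta-q$ and $y_i=\sum_{j\ge i}x_j$. Since $q$ is the projection onto a cone, $\langle x,q\rangle=0$ and $\langle x,w\rangle\le0$ for all $w\in\mathcal K$. Taking $w=\pm\mathbf 1$ and $w_j=-\mathbb 1\{j\ge i\}$ gives $y_1=0$ and $y_i\ge0$. The identity $0=\langle x,q\rangle=\sum_{i\ge2}y_i(q_i-q_{i-1})$ then forces $y_i=0$ whenever $q_i<q_{i-1}$.

The vector $\operatorname{err}$ is either constant or the indicator of $\{j\ge i\}$ for an $i$ with $q_i<s\le q_{i-1}$. In both cases $\langle\operatorname{err},x\rangle=0$. Therefore
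$$\langle g,x\rangle=\sum_{i\ge2}(\alpha_i-\alpha_{i-1})y_i\ge d\sum_iy_i\ge\frac d2\|x\|_1 .\qquad\blacksquare$$

**Proof of Proposition 1.** We have
$$\langle g_t,q_t\rangle=f_t(q_t)+s_t\langle g_t,\mathbf 1\rangle\ge d\|q_t-s_t\mathbf 1\|_1-KB\ge d\|q_t\|_1-2KB.$$
Adding Lemma A.1 gives $\langle g_t,\theta_t\rangle\ge\frac d2\|\theta_t\|-2KB$. Hence
$$|\theta_{t+1}|_P^2-|\theta_t|_P^2=-2\langle g_t,\theta_t\rangle+g_t^\top Pg_t\le-d\|\theta_t\|+K(4B+\lambda_+).$$
The left side can be positive only if $\|\theta_t\|\le K(4B+\lambda_+)/d$, and in that case $\|\theta_{t+1}\|\le\rho$. By induction,
$$|\theta_t|_P\le\rho/\sqrt{\lambda_-}\quad\text{for all }t. \tag{3}$$
Finally, $\sum_{t\le T}g_t=P^{-1}(\theta_1-\theta_{T+1})$ has norm at most $2\rho/\lambda_-$. $\blacksquare$

**Proof of Theorem 4.1.**

*Step 1: An identity.* Let $e_t=\theta_t-m-u_{t-1}$, so that $e_{t+1}=(e_t-\Delta_t)-Pg_t$. Expanding the square and using (2),
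$$|e_{t+1}|_P^2=|e_t-\Delta_t|_P^2-2\langle g_t,\theta_t-u_t\rangle+\operatorname{tr}(P\Gamma). \tag{4}$$
Since $e_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E|e_t-\Delta_t|_P^2=\mathbb E|e_t|_P^2+\mathbb E|\Delta_t|_P^2$. Summing over $t$,
$$2\,\mathbb E\sum_{t\le T}\langle g_t,\theta_t-u_t\rangle=T\operatorname{tr}(P\Gamma)+\sum_{t\le T}\mathbb E|\Delta_t|_P^2+|e_1|_P^2-\mathbb E|e_{T+1}|_P^2. \tag{5}$$

*Step 2: The upper bound.* By convexity and Lemma A.1,
$$f_t(q_t)-f_t(u_t)\le\langle g_t,q_t-u_t\rangle\le\langle g_t,\theta_t-u_t\rangle .$$
Also $\mathbb E|\Delta_t|_P^2\le\operatorname{tr}(P^{-1}Q)$. The bound follows from (5).

*Step 3: An environment where these inequalities are equalities.* Let $\Delta_t$ be $Q^{1/2}$ times a vector of independent random signs. Independently, draw i.i.d. indices $i_t\in\{1,\dots,K\}$ with $\mathbb P(i_t\le i)=(\alpha_i+\alpha_{i+1})/2$ for $1\le i<K$. Set $s_t=u_{t,i_t}$.

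Both $u_t$ and $\theta_t$ have bounded steps. We can therefore take the gaps of $u_0$ so large that, up to time $T$, both $u_{t,i}$ and $\theta_{t,i}$ stay in an interval around $u_{0,i}$, and these $K$ intervals are disjoint. Then $q_t=\theta_t$. The environment is faithful because
$$\mathbb P(i_t<i)\le\alpha_i-d/2,\qquad \mathbb P(i_t\le i)\ge\alpha_i+d/2. \tag{6}$$
For $i\ne i_t$, the score lies on the same side of $\theta_{t,i}$ and $u_{t,i}$. For $i=i_t$, it equals $u_{t,i}$. Hence $f_t(q_t)-f_t(u_t)=\langle g_t,\theta_t-u_t\rangle$. By (5), it remains to show that $W_t=|e_t|_P^2$ satisfies $\mathbb EW_{T+1}\le C\sqrt T$.

*Step 4: The terminal term.* We have $\operatorname{err}_{t,i}=\mathbb 1\{i_t<i\}$ if $\theta_{t,i}\ge u_{t,i}$, and $\operatorname{err}_{t,i}=\mathbb 1\{i_t\le i\}$ otherwise. By (6), the mean of $\langle g_t,\theta_t-u_t\rangle$ given $\mathcal F_{t-1}$ and $u_t$ is at least $\frac d2\|\theta_t-u_t\|_1$. So (4) gives
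$$\mathbb E[W_{t+1}-W_t\mid\mathcal F_{t-1}]\le-c\sqrt{W_t}+C,\qquad |W_{t+1}-W_t|\le C(\sqrt{W_t}+1),$$
with constants independent of $u_0$. It follows that
$$\mathbb E[W_{t+1}^2-W_t^2\mid\mathcal F_{t-1}]\le-cW_t^{3/2}+C(W_t+1)\le C.$$
Thus $\mathbb EW_{T+1}^2\le CT$, and Jensen's inequality completes the proof. $\blacksquare$

**Proof of Theorem 4.2.** For $P=P_*+\varepsilon\,\mathrm{Id}$ we have $P_*P^{-1}P_*\preceq P_*$. Since $Q=P_*\Gamma P_*$,
$$\operatorname{tr}(P^{-1}Q)=\operatorname{tr}(P_*P^{-1}P_*\Gamma)\le V(Q).$$
The upper bound now follows from Theorem 4.1.

For the lower bound, let $\gamma_t=g^{(J_t)}$ be independent copies of $\gamma$, and put $\Delta_t=-P_*\gamma_t$. These increments have mean zero and covariance $Q$. Choose numbers $y_0>y_1>\dots>y_K$, and put $u_{0,i}=(y_{i-1}+y_i)/2$. Take the $y_j$ so far apart that $y_i<u_{t,i}<y_{i-1}$ for all $t\le T$. Set $s_t=y_{J_t}$. Then $s_t>u_{t,i}$ exactly when $i>J_t$, so
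$$f_t(u_t)=\langle\gamma_t,u_t-s_t\mathbf 1\rangle. \tag{7}$$
Every $q\in\mathbb R^K$ satisfies $f_t(q)\ge\langle\gamma_t,q-s_t\mathbf 1\rangle$, because $\gamma_{t,i}\in\{\alpha_i,\alpha_i-1\}$. Subtracting (7),
$$f_t(q_t)-f_t(u_t)\ge\langle\gamma_t,q_t-u_{t-1}\rangle+\gamma_t^\top P_*\gamma_t .$$
Given $\mathcal F_{t-1}$, the first term has mean zero and the second has mean $V(Q)$. Hence $R_T\ge TV(Q)$.

If $Q=\sigma^2\mathbf 1\mathbf 1^\top$, then $P_*=(\sigma/S)\mathbf 1\mathbf 1^\top$ and $V(Q)=\sigma S$. Keep the same increments, but start from $u_0=0$. All coordinates of $u_t$ are then equal, and we let $s_t$ be their common value. This environment is faithful, and both sides of (7) vanish, so the same argument applies. $\blacksquare$

The scores in these constructions are bounded for each $T$. A translation places them in an interval $[0,B]$, with $B$ depending on $T$.

**Proof of Corollary 4.3.** We have $V(Q)=\sum_i\mathbb E[(P_*\gamma)_i\gamma_i]$ and $\mathbb E(P_*\gamma)_i^2=Q_{ii}$. The Cauchy–Schwarz inequality gives $V\le V_{\rm sep}$. Equality holds exactly when $(P_*\gamma)_i=\eta_i\gamma_i$ almost surely, with $\eta_i\ge0$, for every $i$. Since $\Gamma\succ0$, this means $P_*=\operatorname{diag}(\eta)$, which is equivalent to the stated form of $Q$.

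In both examples $V_{\rm sep}=\sigma S_{\rm sep}$, and the first limit was computed in Section 3. For equally spaced levels, $\Gamma^{-1}$ is $K+1$ times the tridiagonal matrix with entries $(-1,2,-1)$. Its eigenvalues are $4(K+1)\sin^2\frac{\pi k}{2K+2}$ for $k=1,\dots,K$. Therefore
$$V(\sigma^2\mathrm{Id})=\frac{\sigma}{2\sqrt{K+1}}\sum_{k=1}^K\frac1{\sin\frac{\pi k}{2K+2}}\sim\frac{\sigma\sqrt K\ln K}{\pi}.\qquad\blacksquare$$

### Preliminaries for the random-walk model

An error $x$ in threshold $i$ has expected excess loss
$$\Lambda_i(x)=\int_0^x\big(F(\nu_i+y)-F(\nu_i)\big)\,dy .$$
This function is convex and is positive away from zero. By admissibility, as $x\to0$,
$$\Lambda_i(x)\sim p(\nu_i)x^2/2,\qquad \Lambda_i'(x)\sim p(\nu_i)x .$$
On bounded sets, $x\Lambda_i'(x)\ge cx^2$ and $|\Lambda_i'(x)|\le C|x|$.

The reflected walk has the law of a free Gaussian walk composed with the $1$-Lipschitz map that folds $\mathbb R$ onto $[a,b]$. Hence $\mathbb E(z_t-z_k)^4\le3\sigma^4(t-k)^2$. For fixed $\sigma$, its transition density is symmetric and bounded below, so the law of $z_t$ converges in total variation to the uniform law.

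**Lemma A.2.** *Let $\mathcal X\subset\mathbb R^K$ be compact and convex, and contain every $q^*(z)$, $z\in[a,b]$, in its interior. Let $\phi$ be $C^3$ near $\mathcal X$, with positive definite Hessian $H$ and Bregman divergence $D$. Neither $\mathcal X$ nor $\phi$ depends on $\sigma$. Suppose that $\theta_1\in\mathcal X$ and*
$$\theta_{t+1}=\arg\min_{x\in\mathcal X}\ \sigma\langle g_t,x\rangle+D(x,\theta_t),$$
*where the method plays either $q_t=\theta_t$ for all $t$, or $q_t=\Pi(\theta_t)$ for all $t$. Then its regret constant is*
$$\tfrac14\,\mathbb E\big[\operatorname{tr}\big(H(q^*(Z))^{-1}\Gamma\big)+\mathbf 1^\top H(q^*(Z))\mathbf 1\big].$$

*Proof.* Let $e_t=\theta_t-u_t$. On $\mathcal X$, the divergence $D(x,y)$ is comparable to $\|x-y\|^2$.

*Step 1: One-step estimates.* Strong convexity gives $\|\theta_{t+1}-\theta_t\|\le C\sigma$. For $u\in\mathcal X$, the three-point identity reads
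$$D(u,\theta_{t+1})-D(u,\theta_t)=D(\theta_t,\theta_{t+1})+\langle\nabla\phi(\theta_{t+1})-\nabla\phi(\theta_t),\theta_t-u\rangle. \tag{8}$$
Its absolute value is at most $C\sigma(\|\theta_t-u\|+\sigma)$. By the optimality of $\theta_{t+1}$, it is also at most $-\sigma\langle g_t,\theta_t-u\rangle+C\sigma^2$.

Given the whole walk and the past scores, $g_t$ has mean $\bar g_t$, where $\bar g_{t,i}=\Lambda_i'(q_{t,i}-u_{t,i})$. We have $\langle\bar g_t,q_t-u_t\rangle\ge c\|q_t-u_t\|^2$. Lemma A.1 and compactness give $\langle\bar g_t,\theta_t-q_t\rangle\ge c\|\theta_t-q_t\|^2$. Since $\Pi$ is nonexpansive and fixes $u_t$, we obtain
$$\langle\bar g_t,e_t\rangle\ge c\|e_t\|^2,\qquad\|\bar g_t\|\le C\|e_t\|. \tag{9}$$

*Step 2: A fourth-moment bound.* Fix $t$. For $k\le t$, put $G_k=D(u_t,\theta_k)$ and $\zeta_k=z_k-z_t$. Since $\theta_k-u_t=e_k+\zeta_k\mathbf 1$, (9) gives
$$\langle\bar g_k,\theta_k-u_t\rangle\ge cG_k-C\zeta_k^2 .$$
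Given the walk and $s_1,\dots,s_{k-1}$, the increment $G_{k+1}-G_k$ therefore has mean at most $-c\sigma G_k+C\sigma(\zeta_k^2+\sigma)$. Its square is at most $C\sigma^2(G_k+\sigma^2)$. Expanding $G_{k+1}^2$ and applying Young's inequality,
$$\mathbb EG_{k+1}^2\le(1-c\sigma)\,\mathbb EG_k^2+C\sigma\big(\sigma^4(t-k)^2+\sigma^2\big).$$
Iterating up to $k=t-1$ gives $\mathbb EG_t^2\le C(1-c\sigma)^{t-1}+C\sigma^2$. Thus
$$\limsup_{t\to\infty}\mathbb E\|e_t\|^4\le C\sigma^2. \tag{10}$$

*Step 3: The balance equation.* Write $\operatorname{Av}[X_t]$ for the limit of $T^{-1}\sum_{t\le T}\mathbb EX_t$, along any sequence of horizons on which the averages below converge. All error terms are uniform over such sequences.

Split $D(u_{t+1},\theta_{t+1})-D(u_t,\theta_t)=X_t+Y_t$. Here $X_t$ is (8) with $u=u_t$, and
$$Y_t=D(u_{t+1},u_t)+(z_{t+1}-z_t)\,\langle\mathbf 1,\nabla\phi(u_t)-\nabla\phi(\theta_{t+1})\rangle .$$
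Because $D$ is bounded, $\operatorname{Av}[X_t]+\operatorname{Av}[Y_t]=0$.

*Step 4: The drift term.* Let $\delta_t$ be the distance from $z_t$ to $\{a,b\}$. We have $|z_{t+1}-z_t|\le\sigma|\varepsilon_t|$, and $z_{t+1}-z_t=\sigma\varepsilon_t$ unless $\sigma|\varepsilon_t|>\delta_t$. So $\beta_t=\mathbb E[z_{t+1}-z_t\mid z_t]$ satisfies $|\beta_t|\le2\sigma e^{-\delta_t^2/(2\sigma^2)}$, which gives $\operatorname{Av}[|\beta_t|^{4/3}]=O(\sigma^{7/3})$.

The variable $\varepsilon_t$ is independent of $(z_t,\theta_{t+1})$. By Hölder's inequality and (10), the second term of $Y_t$ contributes at most
$$C\operatorname{Av}\big[|\beta_t|(\|e_t\|+\sigma)\big]=O(\sigma^{7/4}\sigma^{1/2})=o(\sigma^2)$$
in absolute value. A Taylor expansion of the first term gives
$$\operatorname{Av}[Y_t]=\tfrac{\sigma^2}2\,\mathbb E[\mathbf 1^\top H(q^*(Z))\mathbf 1]+o(\sigma^2).$$

*Step 5: The update term.* There is a fixed $\delta>0$ such that, for small $\sigma$, the event $\|e_t\|\le\delta$ implies that $q_t=\theta_t$ and that $\theta_{t+1}$ is interior to $\mathcal X$. On this event $\nabla\phi(\theta_{t+1})-\nabla\phi(\theta_t)=-\sigma g_t$, so
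$$X_t=-\sigma\langle g_t,e_t\rangle+\tfrac{\sigma^2}2g_t^\top H(\theta_t)^{-1}g_t+O(\sigma^3).$$
By (10), the complementary event has average probability $O(\sigma^2)$, and all these terms are $O(\sigma)$ on it. The conditional mean of $g_tg_t^\top$ tends to $\Gamma$ as $e_t\to0$. Hence
$$\operatorname{Av}[X_t]=-\sigma\operatorname{Av}\Big[\sum_ie_{t,i}\Lambda_i'(e_{t,i})\Big]+\tfrac{\sigma^2}2\,\mathbb E\operatorname{tr}\big(H(q^*(Z))^{-1}\Gamma\big)+o(\sigma^2).$$

*Step 6: Conclusion.* The regret per round is $\operatorname{Av}[\sum_i\Lambda_i(e_{t,i})]+O(\sigma^2)$. For every $\varepsilon>0$,
$$|2\Lambda_i(x)-x\Lambda_i'(x)|\le\varepsilon x^2+C_\varepsilon x^4 .$$
By (10), the regret per round is therefore $\frac12\operatorname{Av}[\sum_ie_{t,i}\Lambda_i'(e_{t,i})]+o(\sigma)$. Steps 3–5 evaluate this average and give the stated constant. $\blacksquare$

**Proof of Theorem 4.4.**

(a) Apply Lemma A.2 with $\phi(x)=\frac12x^\top P_0^{-1}x$. For PG, take $\mathcal X=\mathcal K\cap[0,B]^K$. The iterates of the coupled tracker are bounded uniformly in $\sigma\le1$ by (3). So are those of independent trackers, by (3) with $K=1$. For these two methods, take $\mathcal X$ to be a large ball.

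For diagonal $P_0$, the formula is minimized at $(P_0)_{ii}=\Gamma_{ii}^{-1/2}$, with value $S_{\rm sep}/2$. For $P_0=\mathbf 1\mathbf 1^\top/S+\varepsilon\,\mathrm{Id}$,
$$\operatorname{tr}(P_0\Gamma)=S+\varepsilon\operatorname{tr}\Gamma,\qquad \mathbf 1^\top P_0^{-1}\mathbf 1=\frac{K}{K/S+\varepsilon}\le S.$$

(b) The gaps are affine in $q$. So EG is the update of Lemma A.2 with $\phi=\kappa^{-1}\sum_jw_j\log w_j$ and $\mathcal X=\{q:\min_jw_j\ge\mu\}$. With the convention $x_0=x_{K+1}=0$,
$$x^\top H(q)x=\frac1{\kappa B}\sum_{j=0}^K\frac{(x_j-x_{j+1})^2}{q_j-q_{j+1}} .$$
Taking $x=\mathbf 1$ and averaging over $Z$ gives $A/\kappa$. The sum is the precision form of a Brownian bridge on $[0,B]$ observed at the times $q_1,\dots,q_K$. Hence
$$(H(q)^{-1})_{ij}=\kappa\,q_{\max(i,j)}(B-q_{\min(i,j)}),$$
which gives $\kappa N$.

(c) Shift the scores by $M$ and apply (b) with range $B'=B+2M$. All true quantiles are at distance at least $M$ from both ends, so $A\le\bar A:=2/(B'M)$. The entries of $\Gamma$ are nonnegative, and $x(B'-y)\le B'^2/4$ for $0\le x\le y\le B'$, so $N\le\bar N:=S^2B'^2/4$. With $\kappa=(\bar A/\bar N)^{1/2}$, the constant is at most $\frac12(\bar A\bar N)^{1/2}$, which is the stated bound. $\blacksquare$

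The lower bounds rest on a truncated form of the van Trees inequality [Gill and Levit, 1995].

**Lemma A.3.** *For all $I>0$ and $\varepsilon>0$ there are $L,C_0$ such that the following holds for all small $\sigma$. Let $n=\lfloor L/\sigma\rfloor$, and let $x_0=0,x_1,\dots,x_n$ be a Gaussian walk with step variance $\sigma^2$. Let $O_1,\dots,O_{n-1}$ be observations. Suppose that, given the walk and the earlier observations, $O_k$ has a density that depends on the walk only through $x_k$ and is absolutely continuous in $x_k$. Suppose its logarithmic derivative $\psi_k$ in $x_k$ has conditional mean zero and conditional variance at most $I$. Then every estimator $\hat x$ based on the observations satisfies*
$$\mathbb E\min\{(\hat x-x_n)^2,\ C_0\sigma\}\ge(1-\varepsilon)\,\sigma/\sqrt I .$$

*Proof.* Put $v_k=\sinh(k\sigma\sqrt I)/\sinh(n\sigma\sqrt I)$. The derivative of the joint log-density in the direction $v$ is
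$$\Psi=-\sum_{k\le n}\frac{(v_k-v_{k-1})(x_k-x_{k-1})}{\sigma^2}+\sum_{k<n}v_k\psi_k .$$
Its terms are orthogonal. By convergence of Riemann sums,
$$\mathbb E\Psi^2\le\sum_k\frac{(v_k-v_{k-1})^2}{\sigma^2}+I\sum_kv_k^2=\frac{\sqrt I\coth(L\sqrt I)+o(1)}\sigma .$$

Let $\tau=\frac12\sqrt{C_0\sigma}$, and let $\tilde x$ be $\hat x$ clipped to $[-\tau,\tau]$. Integration by parts gives $\mathbb E[(\tilde x-x_n)\Psi]=v_n=1$. By Cauchy–Schwarz, $\mathbb E(\tilde x-x_n)^2\ge1/\mathbb E\Psi^2$. Moreover,
$$(\tilde x-x_n)^2\le\min\{(\hat x-x_n)^2,C_0\sigma\}+4x_n^2\,\mathbb 1\{|x_n|>\tau\}.$$
The variable $x_n/\sqrt\sigma$ is a centered Gaussian with variance at most $L$. Choosing first $L$ and then $C_0$ large proves the claim. $\blacksquare$

**Proof of Theorem 4.5.** Fix a level $i$. Put $e_t=q_{t,i}-u_{t,i}$ and $r_i=T^{-1}\sum_{t\le T}\mathbb E\Lambda_i(e_t)$, so that $R_T/T=\sum_ir_i$. Below, $o(1)$ refers to $T\to\infty$ followed by $\sigma\to0$. For fixed $C_0$, the expansion of $\Lambda_i$ at zero and its monotonicity on each side give, uniformly in $x$,
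$$\Lambda_i(x)\ge\big(\tfrac12p(\nu_i)-o(1)\big)\min\{x^2,C_0\sigma\}. \tag{11}$$

*Step 1: Reduction to an auxiliary run.* Take $L,C_0,n$ from Lemma A.3, for a value of $I$ specified below. Fix $t\le T-n$, and condition on the seed and on the walk and scores up to time $t$. Put $x_k=\sigma(\varepsilon_t+\dots+\varepsilon_{t+k-1})$.

Let $E_t$ be the event that $\max_{k\le n}|x_k|\le\sigma^{1/3}$ and that $z_t$ is farther than $\sigma^{1/3}$ from $\{a,b\}$. On $E_t$ we have $z_{t+k}=z_t+x_k$ for all $k\le n$. Kolmogorov's inequality and the convergence of $z_t$ to the uniform law show that the average of $\mathbb P(E_t^c)$ over $t$ is $o(1)$.

In each part we restart the method from its state at time $t$ and feed it auxiliary observations that satisfy Lemma A.3. We apply the lemma to $\hat x=q_{t+n,i}-\nu_i-z_t$, computed in this auxiliary run. If $E_t$ holds and the auxiliary observations agree with the true ones, then $\hat x-x_n=e_{t+n}$.

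Suppose this event fails with average probability $o(1)$. The truncated loss is at most $C_0\sigma$, so the failures change its average by $o(\sigma)$. Then (11) gives
$$r_i\ge\big(1-\varepsilon-o(1)\big)\frac{\sigma\,p(\nu_i)}{2\sqrt I}. \tag{12}$$

*Step 2: Arbitrary methods.* Use the auxiliary scores $z_t+x_k+\xi_{t+k}$, extending the method arbitrarily to scores outside $[0,B]$. They satisfy Lemma A.3 with $I=I(p)$, and they equal the true scores on $E_t$. Summing (12) over $i$ and letting $\varepsilon\to0$ proves the inequality in (b).

*Step 3: Levelwise methods.* We may assume $r_i\le\sigma$, since otherwise the desired bound at level $i$ already holds. Fix a small $\delta>0$ and put
$$I=\max_{|y-\nu_i|\le2\delta}\frac{p(y)^2}{F(y)(1-F(y))}.$$
Write $\xi_{t+k}=F^{-1}(U_k)$ with $U_k$ uniform, and let $y_k=q_{t+k,i}-z_t$ in the run under consideration. On $E_t$, the true miss indicator is $\mathbb 1\{U_k>F(y_k-x_k)\}$. Let $\bar x_k$ be $x_k$ clipped to $[-\delta,\delta]$. Define the auxiliary indicator by
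$$O_k=\begin{cases}\mathbb 1\{U_k>F(y_k-\bar x_k)\},&|y_k-\nu_i|\le\delta,\\ \mathbb 1\{U_k>F(y_k)\},&|y_k-\nu_i|>\delta.\end{cases}$$
Because the method is levelwise, the auxiliary $y_k$ is determined by $O_1,\dots,O_{k-1}$. So Lemma A.3 applies with this $I$.

Let $\sigma^{1/3}\le\delta/2$. On $E_t$, a first disagreement at step $k$ requires the following in the true run: $|e_{t+k}|>\delta/2$, $|x_k|\le\sigma^{1/3}$, and $U_k$ lies between $F(y_k)$ and $F(y_k-x_k)$. The variable $U_k$ is independent of $(y_k,x_k,e_{t+k})$. If $\omega$ is the modulus of continuity of $F$, this event has probability at most $\omega(\sigma^{1/3})\,\mathbb P(|e_{t+k}|>\delta/2)$.

Sum over $k<n$ and average over $t$. By Markov's inequality, the result is at most
$$\frac{(1+o(1))\,\omega(\sigma^{1/3})\,n\,r_i}{\min\{\Lambda_i(\delta/2),\Lambda_i(-\delta/2)\}}=o(1),$$
because $nr_i\le L$. Hence (12) holds. As $\delta\to0$, we have $p(\nu_i)/\sqrt I\to\sqrt{\alpha_i(1-\alpha_i)}$. Letting $\varepsilon\to0$ and summing over $i$ proves (a).

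*Step 4: Nearly least favorable densities.* On $[0,1]$, let
$$h_0(x)=\sum_i\big(\min(x,\alpha_i)-x\alpha_i\big).$$
Then $\sum_ih_0(\alpha_i)=S^2$ and $\int_0^1h_0'(x)^2\,dx=S^2$. For $\lambda,\varepsilon>0$, put
$$h(x)=\lambda\big(h_0(x)+\varepsilon\,(x(1-x))^{3/4}\big).$$
Consider a distribution whose $(1-x)$-quantile has derivative $-1/h(x)$ in $x$. Its support has finite length $\int_0^1dx/h(x)$. Its density $p=h\circ(1-F)$ is absolutely continuous on $\mathbb R$, with $p(\nu_i)=h(\alpha_i)$ and $I(p)=\int_0^1h'^2<\infty$. For large $\lambda$, a translate of $p$ is admissible. The ratio $\sum_ip(\nu_i)/\sqrt{I(p)}$ does not depend on $\lambda$, and it tends to $S$ as $\varepsilon\to0$. This completes the proof of (b). $\blacksquare$
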